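\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{A short proof of the Nash equilibrium theorem\\ for a McKean-Vlasov commodity game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the game of A\"id, Bonesini, Callegaro and Campi, in which a producer and a consumer steer the drift and the volatility of their own rates, trade a forward contract and pay a variance penalty. Assuming that a Riccati system is solvable and satisfies a positivity condition, those authors obtain an open-loop Nash equilibrium and its payoffs. We give a short, self-contained proof of their full theorem. One integration by parts writes the payoff of a deviating player as a constant minus a squared distance to the equilibrium strategy, and one differentiation evaluates the constant. No verification theorem, best response map, fixed point argument or existence theory for BSDEs is needed. We also show that, when the control costs are positive, both assumptions hold for every time horizon.
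\end{abstract}

\smallskip
\textbf{MSC2020 subject classification}: 49N10, 91A15, 91G30.

\section{Introduction}

In this paper, we give a short proof of the main theorem of \cite{ABCC}. Their model has two agents: a producer of a commodity, and a consumer who processes it and sells the result. Each agent pays to control the drift and the volatility of their own rate, and both rates move the spot price. The agents hold opposite sides of a forward contract and are penalized by the integrated variance of that position. This makes the problem a linear-quadratic game of McKean-Vlasov type. The theorem describes a Nash equilibrium and its payoffs, from which the indifference prices of the contract are computed.

The proof in \cite{ABCC}, the only one we know of, adapts the weak martingale optimality method of \cite{BP19} and \cite{MP18}. It begins with a verification theorem. The best response to an arbitrary strategy is then expressed through a mean-field backward stochastic differential equation (BSDE). An ansatz for a fixed point of the best response map leads to a second mean-field BSDE and to two non-symmetric matrix Riccati equations. The solvability of the latter on the whole time interval is kept as an assumption.

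We use instead the classical argument behind the sufficient maximum principle, which pairs the state with an adjoint process (see \cite{B73}, and \cite{AD11} for the mean-field case). For mean-field linear-quadratic control it was developed by \cite{Y13}, where the separation of the mean from the fluctuation also appears, and by \cite{S15}. For games, see \cite{CDH19} and the Hilbert space treatment of the zero-sum case by \cite{SWW21}. A different way around BSDEs, based on guessing a value function and completing squares, is the direct method of \cite{DT18}. We claim no novelty for these techniques, and we do not rely on any result of these papers.

\paragraph{Mathematical results.}
Theorem~\ref{thm} is Theorem~3.1 of \cite{ABCC}, with the same two assumptions and the same conclusions. Our proof rests on one observation: the scalar and matrix Riccati equations behind its statement add up to an equation $P'=G+PRP$ with constant coefficients. Because of this, the proposed drift controls are themselves the adjoint processes, up to constant factors, and there is no backward equation left to solve. The summed equation also has an explicit solution. This shows that both assumptions are automatic when the control costs are positive (Proposition~\ref{prop}). The proof of the theorem does not use this complement.

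\paragraph{Economic insights.}
With positive control costs, the equilibrium is therefore available for every maturity, contract size and level of risk aversion. In it, neither player ever raises volatility above its nominal level.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} recalls the game, Section~\ref{sec:nash} states the results and Section~\ref{sec:proof} proves the theorem. Appendix~\ref{app} solves the Riccati system.

\paragraph{Notations.}
For a square-integrable random variable or vector $\xi$, we put $\bar\xi=\E[\xi]$ and $\tilde\xi=\xi-\bar\xi$. For scalar $\xi$ and $\zeta$ we have $\V[\xi]=\E[\tilde\xi^2]$ and
\[
\E[\xi\zeta]=\E[\tilde\xi\tilde\zeta]+\bar\xi\bar\zeta,\qquad \E[\tilde\xi\zeta]=\E[\tilde\xi\tilde\zeta].
\]
These rules are used without mention. A prime denotes a time derivative, and time arguments are often omitted. The labels $p$ (producer) and $c$ (consumer) are identified with the indices $1$ and $2$.

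\section{The model}\label{sec:model}

Fix $T>0$ and a two-dimensional Brownian motion $W=(W^1,W^2)^\top$ with its augmented natural filtration. Let $\mathcal A$ be the space of adapted $\mathbb R^2$-valued processes that are square-integrable on $\Omega\times[0,T]$. The producer chooses $(u,z)\in\mathcal A$ and the consumer chooses $(v,y)\in\mathcal A$. The production rate $q$, the consumption rate $c$ and the spot price $S$ are given by
\[
dq_t=u_t\,dt+z_t\,dW^1_t,\qquad dc_t=v_t\,dt+y_t\,dW^2_t,\qquad S_t=s_0-\rho_pq_t+\gamma\rho_cc_t,
\]
with deterministic $q_0,c_0$. We write $X=(q,c)^\top$. The producer sells $\lambda\in\mathbb R$ units forward for the amount $F\in\mathbb R$, and the players maximize
\begin{align*}
J_p={}&\E\Big[\int_0^T\Big(qS-\frac{k_p}2u^2-\frac{\ell_p}2(z-\sigma_p)^2\Big)dt+F-\lambda S_T\Big]-\eta_p\int_0^T\V[\lambda S]\,dt,\\
J_c={}&\E\Big[\int_0^T\Big(c(p_0+p_1S)-\gamma c(S+\delta)-\frac{k_c}2v^2-\frac{\ell_c}2(y-\sigma_c)^2\Big)dt-F+\lambda S_T\Big]\\
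&-\eta_c\int_0^T\V[\lambda S]\,dt.
\end{align*}
The constants $s_0,p_0,p_1,\gamma,\delta,\rho_i,\sigma_i,\eta_i$ are positive, and $\gamma>p_1$. The control costs satisfy $k_i>0$ and $\ell_i\ge0$. (Positivity of $k_i$ is implicit in the original theorem, whose formulas divide by $k_i$.)

\begin{definition}
A pair $((u^*,z^*),(v^*,y^*))\in\mathcal A^2$ is a \emph{Nash equilibrium} if $(u^*,z^*)$ maximizes $J_p$ over $\mathcal A$ when the consumer plays $(v^*,y^*)$, and $(v^*,y^*)$ maximizes $J_c$ over $\mathcal A$ when the producer plays $(u^*,z^*)$.
\end{definition}

Strategies are processes, so this is an open-loop notion. In particular, a deviation by one player leaves the state of the other unchanged.

\section{Nash equilibrium}\label{sec:nash}

\subsection{Main result}

Introduce the positive numbers $a=\rho_p$, $b=\gamma\rho_c$, $m=\gamma-p_1$, and set
\[
\widehat G=\begin{pmatrix}a&-b/2\\-am/2&bm\end{pmatrix},\qquad
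G=\widehat G+\lambda^2\begin{pmatrix}\eta_pa^2&-\eta_pab\\-\eta_cab&\eta_cb^2\end{pmatrix},
\]
\[
R=-\begin{pmatrix}2/k_p&0\\0&2/k_c\end{pmatrix},\qquad
\Psi=-\frac12\begin{pmatrix}s_0\\p_0-\gamma\delta-ms_0\end{pmatrix},\qquad
L=\frac\lambda2\begin{pmatrix}a\\b\end{pmatrix}.
\]
For $i=1,2$, let
\[
K_i(t)=-\frac{k_i}2\sqrt{\frac{2G_{ii}}{k_i}}\,\tanh\Big(\sqrt{\frac{2G_{ii}}{k_i}}\,(T-t)\Big),
\]
and define $\Lambda_i$ by the same formula with $\widehat G_{ii}$ in place of $G_{ii}$. Put $K=\diag(K_p,K_c)$, $\Lambda=\diag(\Lambda_p,\Lambda_c)$, $\Phi=RK$ and $\widehat\Phi=R\Lambda$. Let $\Xi$ and $\widehat\Xi$ be the off-diagonal parts of $G$ and $\widehat G$. The ODEs of \cite{ABCC} are
\begin{gather}
\begin{aligned}
\pi'&=\Xi+\Phi\pi+\pi\Phi+\pi R\pi,&\qquad\pi(T)&=0,\\
\widehat\pi'&=\widehat\Xi+\widehat\Phi\widehat\pi+\widehat\pi\widehat\Phi+\widehat\pi R\widehat\pi,&\widehat\pi(T)&=0,
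\end{aligned}\label{eq:pi}\\
h'=(\widehat\pi R+\widehat\Phi)h+\Psi,\qquad h(T)=L.\label{eq:h}
\end{gather}
Assumption (A1) below is written there as $T<T_{max}$. Under it, the linear equation \eqref{eq:h} has a unique solution on $[0,T]$.

\begin{theorem}[\citealp{ABCC}]\label{thm}
Suppose that
\begin{itemize}
\item[\textbf{(A1)}] the system \eqref{eq:pi} has a solution on $[0,T]$;
\item[\textbf{(A2)}] $\ell_i-2(K_i+\pi_{ii})>0$ on $[0,T]$, for $i=1,2$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item The game has a Nash equilibrium, with state $X^*=(q^*,c^*)^\top$, given by
\begin{equation}\label{eq:feedback}
\begin{aligned}
u^*&=\frac2{k_p}\big[(K_p+\pi_{11})\tilde q^*+\pi_{12}\tilde c^*+(\Lambda_p+\widehat\pi_{11})\bar q^*+\widehat\pi_{12}\bar c^*+h_1\big],\\
v^*&=\frac2{k_c}\big[(K_c+\pi_{22})\tilde c^*+\pi_{21}\tilde q^*+(\Lambda_c+\widehat\pi_{22})\bar c^*+\widehat\pi_{21}\bar q^*+h_2\big],\\
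z^*&=\frac{\sigma_p\ell_p}{\ell_p-2(K_p+\pi_{11})},\qquad
y^*=\frac{\sigma_c\ell_c}{\ell_c-2(K_c+\pi_{22})}.
\end{aligned}
\end{equation}
\item Let $(Y^p,Y^c)^\top=\pi\tilde X^*+\widehat\pi\bar X^*+h$, whose mean is $\widehat\pi\bar X^*+h$. The payoffs at this equilibrium are
\begin{align*}
J_p^*&=\Lambda_p(0)q_0^2+2\bar Y_0^pq_0+R_p(0)+F-\lambda s_0-\tfrac12\ell_p\sigma_p^2T,\\
J_c^*&=\Lambda_c(0)c_0^2+2\bar Y_0^cc_0+R_c(0)-F+\lambda s_0-\tfrac12\ell_c\sigma_c^2T,
\end{align*}
where
\begin{align*}
R_p(0)&=\int_0^T\Big[\frac2{k_p}\E[(Y^p)^2]-\eta_p\lambda^2b^2\,\V[c^*]+\frac{2(\pi_{11}z^*+\ell_p\sigma_p/2)^2}{\ell_p-2K_p}\Big]dt-\lambda b\,\bar c_T^*,\\
R_c(0)&=\int_0^T\Big[\frac2{k_c}\E[(Y^c)^2]-\eta_c\lambda^2a^2\,\V[q^*]+\frac{2(\pi_{22}y^*+\ell_c\sigma_c/2)^2}{\ell_c-2K_c}\Big]dt-\lambda a\,\bar q_T^*.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop}
For all parameters as in Section~\ref{sec:model} and every $T>0$, (A1) holds and $K_i+\pi_{ii}\le0$ on $[0,T]$ for $i=1,2$. Moreover, (A2) holds if and only if $\ell_p,\ell_c>0$.
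\end{proposition}

\subsection{Comments}

\begin{enumerate}
\item The strategies involve $K,\Lambda,\pi,\widehat\pi$ only through the sums $K+\pi$ and $\Lambda+\widehat\pi$. The original proof produces the summands separately, because it first finds the best response to every strategy. We only test deviations against one strategy, and for this the sums suffice. The summands return in the last step, to put the payoffs in their stated form.
\item If $\ell_p,\ell_c>0$, then Proposition~\ref{prop} and \eqref{eq:feedback} give $0<z^*\le\sigma_p$ and $0<y^*\le\sigma_c$. These are the volatility bounds mentioned in the introduction.
\end{enumerate}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{The solution approach}

We treat both players at once. Fix a player $i$, let $j$ be the opponent, and write $k,\ell,\sigma$ for $k_i,\ell_i,\sigma_i$. Let $\alpha=(x,\mu,\nu)$ stand for $(q,u,z)$ if $i=1$ and for $(c,v,y)$ if $i=2$, so that $dx=\mu\,dt+\nu\,dW^i$. On triples of square-integrable processes, consider the nonnegative quadratic form
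\[
\|\alpha\|^2=\E\int_0^T\Big(G_{ii}\tilde x^2+\widehat G_{ii}\bar x^2+\frac k2\mu^2+\frac\ell2\nu^2\Big)dt,
\]
and let $\langle\cdot,\cdot\rangle$ be its symmetric bilinear form. We construct the triple $\alpha^*$ given by \eqref{eq:feedback}, show that a deviation $\alpha$ earns a constant minus $\|\alpha-\alpha^*\|^2$, and compute the constant.

\subsection{Preliminary reformulation of the problem}

Since $S=s_0-aq+bc$, we have
\begin{align*}
qS&=-\widehat G_{11}q^2-2(\widehat G_{12}c+\Psi_1)q,\\
c(p_0+p_1S)-\gamma c(S+\delta)&=-\widehat G_{22}c^2-2(\widehat G_{21}q+\Psi_2)c,\\
\V[S]&=\E[a^2\tilde q^2-2ab\,\tilde q\tilde c+b^2\tilde c^2].
\end{align*}
Put $M=G_{ij}\tilde X^j+\widehat G_{ij}\bar X^j+\Psi_i$. Sorting the terms of $J_i$ by their degree in $\alpha$ gives
\begin{equation}\label{eq:J}
J_i=C_i+2\Big\{L_i\bar x_T-\E\int_0^T\Big(Mx-\frac{\ell\sigma}2\nu\Big)dt\Big\}-\|\alpha\|^2,
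\end{equation}
where
\begin{equation}\label{eq:C}
\begin{aligned}
C_p&=F-\lambda s_0-\tfrac12\ell_p\sigma_p^2T-\lambda b\,\bar c_T-\eta_p\lambda^2b^2\int_0^T\V[c]\,dt,\\
C_c&=-F+\lambda s_0-\tfrac12\ell_c\sigma_c^2T-\lambda a\,\bar q_T-\eta_c\lambda^2a^2\int_0^T\V[q]\,dt.
\end{aligned}
\end{equation}
Neither $M$ nor $C_i$ depends on the strategy of player $i$.

\subsection{First step: the candidate equilibrium}

The identity $\tanh'=1-\tanh^2$ gives
\begin{equation}\label{eq:K}
K_i'=G_{ii}-\frac2{k_i}K_i^2,\qquad \Lambda_i'=\widehat G_{ii}-\frac2{k_i}\Lambda_i^2,\qquad K_i(T)=\Lambda_i(T)=0.
\end{equation}
Set $P=K+\pi$ and $\widehat P=\Lambda+\widehat\pi$. Since $\Phi=RK=KR$, we have $PRP=KRK+\Phi\pi+\pi\Phi+\pi R\pi$, and likewise for $\widehat P$. In view of \eqref{eq:K}, the equations \eqref{eq:pi} and \eqref{eq:h} are therefore equivalent to
\begin{equation}\label{eq:P}
P'=G+PRP,\qquad \widehat P'=\widehat G+\widehat PR\widehat P,\qquad h'=\Psi+\widehat PRh,
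\end{equation}
with $P(T)=\widehat P(T)=0$ and $h(T)=L$.

By (A2), the deterministic matrix $\Sigma=\diag(z^*,y^*)$ is continuous on $[0,T]$. Define $X^*=\bar X^*+\tilde X^*$ through the linear equations
\[
d\bar X^*=-R(\widehat P\bar X^*+h)\,dt,\qquad d\tilde X^*=-RP\tilde X^*dt+\Sigma\,dW,
\]
with $\bar X_0^*=(q_0,c_0)^\top$ and $\tilde X_0^*=0$. The first solution is deterministic and the second is centred, so the notation is consistent. Moreover, $\E\sup_t|X_t^*|^2<\infty$. Let
\[
N=P\tilde X^*+\widehat P\bar X^*+h.
\]
The drift $-RN$ of $X^*$ is exactly $(u^*,v^*)^\top$. Hence \eqref{eq:feedback} defines admissible strategies whose state is $X^*$.

By the product rule, the drift of $N$ is $(P'-PRP)\tilde X^*+(\widehat P'-\widehat PR\widehat P)\bar X^*+h'-\widehat PRh$. So \eqref{eq:P} yields
\begin{equation}\label{eq:N}
dN=(G\tilde X^*+\widehat G\bar X^*+\Psi)\,dt+P\Sigma\,dW,\qquad N_T=L.
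\end{equation}
For the triple $\alpha^*=(x^*,\mu^*,\nu^*)$ of player $i$, the formulas \eqref{eq:feedback} read
\begin{equation}\label{eq:foc}
N^i=\frac k2\mu^*,\qquad P_{ii}\nu^*=\frac\ell2(\nu^*-\sigma).
\end{equation}

\subsection{Second step: the Nash property}

Let player $j$ use the candidate strategy, so that $X^j=X^{*,j}$, and let player $i$ use any $(\mu,\nu)\in\mathcal A$. Apply It\^o's product rule to $N^ix$, whose covariation term is $P_{ii}\nu^*\nu\,dt$. The stochastic integrals have mean zero, because $\sup_t|N_t|$ and $\sup_t|x_t|$ are square-integrable, $P\Sigma$ is bounded and $\E\int_0^T\nu^2dt<\infty$. By \eqref{eq:N} and \eqref{eq:foc},
\[
L_i\bar x_T-N_0^ix_0=\E\int_0^T\Big((G_{ii}\tilde x^*+\widehat G_{ii}\bar x^*+M)\,x+\frac k2\mu^*\mu+\frac\ell2(\nu^*-\sigma)\nu\Big)dt.
\]
This says that the expression in braces in \eqref{eq:J} equals $N_0^ix_0+\langle\alpha^*,\alpha\rangle$. Therefore
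\begin{equation}\label{eq:square}
J_i=C_i+2N_0^ix_0+\|\alpha^*\|^2-\|\alpha-\alpha^*\|^2.
\end{equation}
Only the last term depends on $(\mu,\nu)$, so $J_i$ is largest at $\alpha=\alpha^*$. This holds for both players, which proves part~1.

\subsection{Third step: the equilibrium payoffs}

It remains to evaluate $\|\alpha^*\|^2$. Take $\alpha=\alpha^*$ and drop the stars on $x,\mu,\nu$. Put
\[
n=K_i\tilde x+\Lambda_i\bar x,\qquad \varphi=\E[K_i\tilde x^2+\Lambda_i\bar x^2].
\]
(The function $\varphi$ comes from the quadratic part of the ansatz in \cite{ABCC}.) We have $\E[n^2]=\E[K_i^2\tilde x^2+\Lambda_i^2\bar x^2]$ and $Y^i=N^i-n=\frac k2\mu-n$. It\^o's formula and \eqref{eq:K} thus give
\begin{align*}
\varphi'&=\E\Big[G_{ii}\tilde x^2+\widehat G_{ii}\bar x^2-\frac2kn^2+2n\mu+K_i\nu^2\Big]\\
&=\E\Big[G_{ii}\tilde x^2+\widehat G_{ii}\bar x^2+\frac k2\mu^2-\frac2k(Y^i)^2+K_i\nu^2\Big].
\end{align*}
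Integrating, with $\varphi(0)=\Lambda_i(0)x_0^2$ and $\varphi(T)=0$, we get
\[
\|\alpha^*\|^2=I_i-\Lambda_i(0)x_0^2,\qquad\text{where}\quad I_i=\int_0^T\Big(\frac2k\E[(Y^i)^2]+\frac{\ell-2K_i}2\nu^2\Big)dt.
\]
Since $N_0^i=\Lambda_i(0)x_0+\bar Y_0^i$, the identity \eqref{eq:square} becomes
\[
J_i^*=\Lambda_i(0)x_0^2+2\bar Y_0^ix_0+I_i+C_i.
\]
Finally, \eqref{eq:foc} gives $(\ell-2K_i)\nu=2\pi_{ii}\nu+\ell\sigma$. Here $\ell-2K_i>0$, because $K_i\le0$ and (A2) at $t=T$ says that $\ell>0$. Hence
\[
\frac{\ell-2K_i}2\nu^2=\frac{2(\pi_{ii}\nu+\ell\sigma/2)^2}{\ell-2K_i}.
\]
Substituting this in $I_i$, and \eqref{eq:C} for $C_i$, gives the formulas of part~2. \qed

\appendix

\section{Proof of Proposition \ref{prop}}\label{app}

We solve the first equation in \eqref{eq:P} by a diagonal change of basis that makes it symmetric. The idea is the one behind the weighted potential games of \cite{MS96}. See \cite{PZ26} for a recent use of symmetric interactions in linear-quadratic games.

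The definition of $G$ shows that $0<-G_{12}<\frac baG_{11}$ and $0<-G_{21}<\frac abG_{22}$. Hence $A=-RG$ has positive diagonal entries, negative off-diagonal entries and positive determinant. Let $\Theta=\diag(|A_{21}|^{1/2},|A_{12}|^{1/2})$. The matrix $\Theta A\Theta^{-1}$ is symmetric, with the same diagonal and determinant as $A$, so it is positive definite. Let $H$ be its positive definite square root, and set
\[
Q(t)=H\tanh\big((T-t)H\big),\qquad P=R^{-1}\Theta^{-1}Q\,\Theta.
\]
Diagonalizing $H$ shows that $Q$ is positive semidefinite on $[0,T]$, with $Q'=Q^2-H^2$ and $Q(T)=0$. It follows that $RP'=(RP)^2+RG$, that is, $P'=G+PRP$. Also $P(T)=0$ and $P_{ii}=-\frac{k_i}2Q_{ii}\le0$. The same construction with $\lambda=0$ gives $\widehat P$.

By the computation leading to \eqref{eq:P}, the functions $\pi=P-K$ and $\widehat\pi=\widehat P-\Lambda$ solve \eqref{eq:pi} on $[0,T]$. The solution is unique, since the right-hand sides are locally Lipschitz. This proves (A1) and $K_i+\pi_{ii}\le0$. Finally, $\ell_i-2P_{ii}(t)\ge\ell_i$, with equality at $t=T$. So (A2) holds exactly when $\ell_p,\ell_c>0$. \qed

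\end{document}
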